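\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,enumitem,geometry,natbib,hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\one}{\mathbf 1}
\newcommand{\QTT}{\mathrm{QTT}}
\newcommand{\Law}{\operatorname{Law}}

\title{\textbf{Distributional Difference-in-Differences with Several Outcomes:}\\
Unanimous, Dominance-Preserving Summaries Are Mixtures Where Cohorts Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a staggered design, an overall quantile treatment effect (QTT) can be formed by averaging cohort quantiles or by mixing cohort distributions. With one outcome, both operations preserve stochastic dominance. With several outcomes, that property becomes a characterization. Consider any rule, defined for all laws on $\R^p$ with $p\ge2$, that combines $K$ cohort laws into one, returns the common law when the cohorts agree, and preserves first-order dominance. We prove that its CDF equals a fixed-weight mixture of the cohort CDFs at every point where all cohort marginal CDFs lie strictly between zero and one. No continuity, symmetry, associativity, invariance, or eventwise independence is assumed. If the rule is also weakly continuous, it is a mixture everywhere. In particular, no such rule delivers the average cohort QTT for all inputs. The conclusion for marginals is stable under small violations of dominance, with a constant that depends on the degree of overlap but not on $K$ or $p$. Companion results cover one outcome reported for five or more equal-sized subgroups, and mean-preserving rules with a binary second outcome.
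\end{abstract}

\section{Introduction}
\label{sec:intro}

A staggered difference-in-differences (DiD) study ends by combining its cohorts. Fix an event time, and let $F_g^1$ and $F_g^0$ be the treated and untreated outcome distributions of cohort $g=1,\dots,K$. Let $Q_g^1$ and $Q_g^0$ be their quantile functions, and let $\omega_g>0$ be policy weights summing to one. \citet{hounyo2026} compares two overall quantile treatment effects on the treated,
\begin{align*}
\QTT_{\mathrm{avg}}(\tau)&=\sum_g\omega_g\{Q_g^1(\tau)-Q_g^0(\tau)\},\\
\QTT_{\mathrm{mix}}(\tau)&=\Big(\sum_g\omega_gF_g^1\Big)^{-1}(\tau)-\Big(\sum_g\omega_gF_g^0\Big)^{-1}(\tau).
\end{align*}
He bounds their difference sharply, shows that they can have opposite signs, and leaves the choice to the policy question. This paper asks whether a weak welfare requirement can make the choice, among these two summaries and all others.

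Each estimand builds one summary distribution per treatment state and compares the two. A minimal demand on such a construction is that it not manufacture losses: if treatment improves every cohort in the sense of first-order dominance, it should improve the summary. For one outcome this demand is mild. Quantile averaging and mixing both meet it, as do the median of the CDFs \citep{hora2013} and the angular averages of \citet{taylormeng2023}. But evaluations usually concern several outcomes, or one outcome at several dates.

A two-cohort example shows what changes. In each of two equally weighted cohorts, half the workers are insured. Uninsured workers earn $3$. Insured workers earn $1$ without the policy and $5$ with it. Treat neither cohort, then one, then both, so that nobody loses at either step. In the middle case quantile averaging produces wages $2$ and $4$. However these wages are matched with insurance, the two favorable events
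\[
\{\text{insured or wage}\ge3\}\qquad\text{and}\qquad\{\text{insured or wage}>3\}
\]
receive the same probability. The first had probability $1$ before anyone was treated, and the second has probability $1/2$ after everyone is treated. At one of the two steps, the summary therefore reports that a favorable event has lost probability at least $1/4$.

The main result is that every alternative to mixing has a defect of this kind on the region where the cohorts overlap. Let $A$ map any $K$ laws on $\R^p$, $p\ge2$, to one law. Assume only that $A(F,\dots,F)=F$ and that $A$ preserves dominance. Proposition~\ref{prop:main} gives a single probability vector $\theta$ such that, in terms of joint CDFs,
\begin{equation}
\boxed{A(F_1,\dots,F_K)(a)=\sum_g\theta_gF_g(a)}
\label{eq:intro}
\end{equation}
whenever every marginal CDF of every cohort lies in $(0,1)$ at $a$. If $A$ is weakly continuous, the overlap restriction disappears. It also disappears if $A$ acts on laws with finite means and reproduces the $\omega$-weighted means used for average effects \citep{callaway2021}, and then $\theta=\omega$.

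The mechanism is that a second outcome can label many small parts of the population. Dominance fixes the summary on any part where the cohorts agree. It also fixes the total when the cohort totals agree. Together these facts force each small part to be aggregated without reference to the others, and adding up then forces linearity. Proposition~\ref{prop:stable} makes this argument quantitative. Propositions~\ref{prop:subgroups} and~\ref{prop:binary} treat subgroup reporting and a binary second outcome.

The closest earlier results characterize the mixture, or linear opinion pool, through eventwise independence or marginalization \citep{aczel1980,mcconway1981,dietrich2017}. Those conditions require the summary probability of an event to depend only on the cohorts' probabilities of that event, which excludes quantile averaging at the outset. Here that property is derived from dominance. The later step from adding up to linearity is the classical one. Section~\ref{sec:antecedents} gives a fuller comparison.

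\section{Setup and Scope of the Aggregation Problem}
\label{sec:setup}

Fix $K\ge2$ cohorts and an outcome vector $Y=(Y_1,\dots,Y_p)$. We take the cohort--state laws $F_g^d$, $d\in\{0,1\}$, as given. Recovering an untreated joint law is a separate identification problem, and all results below are population statements.

For a law $F$ and a nonempty set $J\subseteq\{1,\dots,p\}$, write $F_J(a)=F(Y_j\le a_j\text{ for all }j\in J)$. The marginal CDF of $Y_j$ is $F_j$, and for cohort $g$ we write $F_{g,J}$ and $F_{g,j}$. A \emph{profile} is a list $\bF=(F_1,\dots,F_K)$ of cohort laws. Its cohorts \emph{overlap at $(j,y)$} if $0<F_{g,j}(y)<1$ for every $g$. Nondegenerate Gaussian cohorts, for example, overlap everywhere.

Order $\R^p$ coordinatewise. A Borel set $U$ is an \emph{upper set} if $y\in U$ and $y\le y'$ imply $y'\in U$. First-order dominance, written $F\preceq F'$, means $F(U)\le F'(U)$ for every upper set. Equivalently, every bounded increasing utility has weakly larger expectation under $F'$. By Strassen's theorem, $F\preceq F'$ if and only if there are $Y\sim F$ and $Y'\sim F'$ with $Y\le Y'$ almost surely \citep{strassen1965,kamae1977}. We call such a pair a monotone coupling.

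\paragraph{Domain.}
Throughout, $\cP$ is any one of six classes: all laws on $\R^p$, those with finite means, those with bounded support, or the absolutely continuous members of one of these three classes.

\paragraph{Rules.}
A \emph{rule} is any map $A:\cP^K\to\cP$. It may depend on the policy weights and the event time in any way. As in the two estimands above, the same rule is applied to each treatment state. Its QTT for outcome $j$ is
\[
\QTT_{A,j}(\tau)=\{A(\bF^1)_j\}^{-1}(\tau)-\{A(\bF^0)_j\}^{-1}(\tau),
\]
where $H^{-1}(\tau)=\inf\{y:H(y)\ge\tau\}$. We consider two requirements.
\begin{enumerate}
\item[(U)] \emph{Unanimity.} $A(F,\dots,F)=F$ for every $F\in\cP$.
\item[(D)] \emph{Dominance.} If $F_g\preceq F_g'$ for every $g$, then $A(\bF)\preceq A(\bF')$.
\end{enumerate}
The largest loss that a rule can manufacture is
\[
\varepsilon(A)=\sup\{A(\bF)(U)-A(\bF')(U):\ F_g\preceq F'_g\text{ for all }g,\ U\text{ an upper set}\}.
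\]
Condition (D) says that $\varepsilon(A)=0$. Let $\mathcal S_K$ be the set of probability vectors in $\R^K$. Every mixture with weights in $\mathcal S_K$ satisfies (U) and (D).

\section{Dominance, Nonlinear Aggregation, and Rigidity}
\label{sec:main}

\subsection{Two or more outcomes}

\paragraph{Reading the main proposition.}
Part (i) is the main result and uses no regularity assumption. Its weights are the same for all profiles, outcomes, and thresholds. Parts (ii) and (iii) are two separate ways to extend the formula outside the overlap region.

\begin{proposition}[Characterization of mixing]
\label{prop:main}
Let $p\ge2$, and let $A:\cP^K\to\cP$ satisfy (U) and (D).
\begin{enumerate}[label=(\roman*)]
\item There is a unique $\theta\in\mathcal S_K$ such that
\[
A(\bF)_J(a)=\sum_g\theta_gF_{g,J}(a)
\]
for every profile $\bF$, every nonempty $J$, and every $a\in\R^J$ such that the cohorts overlap at $(j,a_j)$ for all $j\in J$.
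\item If $A$ is also continuous for weak convergence, then $A(\bF)=\sum_g\theta_gF_g$ for every profile.
\item If the laws in $\cP$ have finite means and the mean vector of $A(\bF)$ is always the $\omega$-weighted average of the cohort mean vectors, then $A(\bF)=\sum_g\omega_gF_g$ for every profile.
\end{enumerate}
\end{proposition}

\begin{corollary}[The order of aggregation]
\label{cor:qtt}
Let $p\ge2$, let $A$ satisfy (U) and (D), and fix an outcome $j$ and $\tau\in(0,1)$. Suppose that in each state the cohorts overlap at $(j,y)$ for all $y$ near the $\tau$-quantile of their $\theta$-mixture. Then $\QTT_{A,j}(\tau)$ is the mixture QTT with weights $\theta$. Moreover, no rule satisfying (U) and (D) has $\QTT_{A,j}(\tau)=\QTT_{\mathrm{avg}}(\tau)$ for all inputs, even at this one outcome and quantile.
\end{corollary}

Proposition~\ref{prop:main} applies equally to medians of distributions, trimmed pools, copula constructions, and transport barycenters. If such a rule is defined on $\cP$, is unanimous, and is not a fixed-weight mixture on the overlap region, then it violates dominance somewhere.

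\subsection{Approximate dominance}

An analyst might accept small violations of (D) in exchange for a different summary. Where overlap is substantial, small violations permit only small departures from mixing.

\begin{proposition}[Stability]
\label{prop:stable}
There is an absolute constant $C$ with the following property. Let $p\ge2$, and let $A:\cP^K\to\cP$ satisfy (U). Then there is $\theta\in\mathcal S_K$ such that
\[
\Big|A(\bF)_j(y)-\sum_g\theta_gF_{g,j}(y)\Big|\le\frac{C\,\varepsilon(A)}{m^2}
\]
for every $m\in(0,1/2]$, every profile, and every $(j,y)$ with $m\le F_{g,j}(y)\le1-m$ for all $g$.
\end{proposition}

\subsection{Subgroup reporting and binary outcomes}

The same restriction arises with a single outcome when results are also reported by subgroup. Divide every cohort into $n$ subgroups of equal size, such as baseline deciles. Cohort $g$ is then a list $(F_{g1},\dots,F_{gn})$ of laws on $\R$, with marginal $\bar F_g=n^{-1}\sum_iF_{gi}$. A \emph{subgroup rule} maps any $K$ such lists to one list $(H_1,\dots,H_n)$.

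\begin{proposition}[One outcome with subgroups]
\label{prop:subgroups}
Let $n\ge5$. Suppose a subgroup rule has three properties:
\begin{enumerate}[label=(\roman*)]
\item if all cohorts have the same list, it returns that list;
\item if every $F_{gi}$ weakly rises in dominance order, so does every $H_i$;
\item if all cohorts have the same marginal, then $n^{-1}\sum_iH_i$ is that marginal.
\end{enumerate}
Then there is $\theta\in\mathcal S_K$ such that $H_i(y)=\sum_g\theta_gF_{gi}(y)$ for every $i$ whenever $1/n\le\bar F_g(y)\le1-1/n$ for all $g$. Neither endpoint of this range can be improved.
\end{proposition}

With deciles, mixing is thus forced wherever every cohort CDF lies between $0.1$ and $0.9$. If the summary must also have the correct mean, a second outcome with only two values is enough, and overlap is unnecessary.

\begin{proposition}[A binary second outcome]
\label{prop:binary}
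Let $A$ be a rule on the laws of $(Y,Z)\in\R\times\{0,1\}$ with finite means. Suppose it satisfies (U) and (D), and that the mean of $Y$ under $A(\bF)$ is always the $\omega$-weighted average of the cohort means. Then the $Y$-marginal of $A(\bF)$ is the $\omega$-mixture of the cohort $Y$-marginals for every profile.
\end{proposition}

\subsection{Closest antecedents}
\label{sec:antecedents}

Table~\ref{tab:antecedents} lists the assumptions behind the nearest earlier results. For one outcome, \citet{genest1992} characterizes quantile averaging and \citet{lichtendahl2013} compare it with mixing. Multivariate dominance is known not to be a lattice order \citep{muellerscarsini2006}, which rules out least upper bounds as summaries. Proposition~\ref{prop:main} restricts every unanimous monotone summary. It also resembles theorems that order isomorphisms of suitable cones are linear \citep{artstein2012}, but those concern bijections that preserve order in both directions. To our knowledge, Propositions~\ref{prop:main}--\ref{prop:binary} are new.

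\begin{table}[t]
\centering
\caption{Earlier results on the choice of an aggregation rule}
\label{tab:antecedents}
\small
\begin{tabular}{p{3.7cm}p{5.5cm}p{4.3cm}}
\toprule
Work & Main restriction & Conclusion\\
\midrule
\citet{hounyo2026} & Two given rules and one outcome & Sharp bounds and inference for their gap\\
\citet{mcconway1981}; \citet{dietrich2017} & Marginalization or eventwise independence, with consensus conditions & Linear pooling\\
\citet{mongin1995} & Pareto conditions across all events within one profile of nonatomic probabilities & Linear aggregation at that profile\\
\citet{thapa2026} & Associative rules whose output already lies on the segment between the inputs & Form of the mixing coefficient\\
This paper & Unanimity and dominance, with at least two real outcomes & Fixed-weight mixing on the overlap region\\
\bottomrule
\end{tabular}
\end{table}

\section{Limits of the Characterization}
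\label{sec:limits}

\paragraph{Overlap.}
The overlap restriction in Proposition~\ref{prop:main}(i) cannot simply be deleted. On a domain that allows atoms, let $t_j\in\R\cup\{\infty\}$ be the smallest of the cohorts' upper support endpoints for outcome $j$. Top-code every cohort at $t$ and then mix. This rule satisfies (U). It satisfies (D) because raising the cohorts raises $t$. It agrees with mixing on the overlap region and can differ outside it.

\paragraph{Richness of the domain.}
The rule must be defined on a nonparametric class. Two Gaussian laws are ordered only if their covariance matrices agree and their means are ordered \citep{mueller2001}. On the Gaussian family alone, averaging means and covariances therefore satisfies (U) and (D). Proposition~\ref{prop:main} shows that this rule has no extension to $\cP$ with those properties.

\paragraph{Interpretation.}
The average cohort QTT remains a valid average of cohort-level effects. Corollary~\ref{cor:qtt} says that it cannot in general also be the QTT of a summary population built by a unanimous, dominance-preserving rule. The violation occurs at some profile, which need not be the one observed in a given application.

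\section{Conclusion}

With one outcome, dominance does not determine whether cohorts should be aggregated before or after quantile inversion. With two or more real outcomes and a nonparametric domain, unanimity and dominance select aggregation before inversion wherever the cohorts overlap. Only the weights remain free, and agreement with the usual weighted means fixes them. An analyst who wants the reported QTTs to describe one summary population that can be compared in welfare terms thus has a specific reason to use the mixture.

\clearpage
\appendix
\section*{Supplementary Appendix}

This appendix first proves a finite-dimensional lemma and uses it to establish Proposition~\ref{prop:stable}. The case $\varepsilon(A)=0$ gives the marginal statement in Proposition~\ref{prop:main}, from which we derive the joint statement. The remaining results follow.

\section{Proofs of the Formal Results}

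\subsection{Preliminaries}

The letter $C$ denotes an absolute constant that may change between occurrences, and $\one=(1,\dots,1)\in\R^K$. Each class $\cP$ is closed under finite mixtures, conditioning on events of positive probability, and coordinatewise maxima and minima of independent draws. We use three further facts.

\paragraph{Bracketing.}
Suppose (U) holds and $\underline F\preceq F_g\preceq\overline F$ for all $g$, with both bounds in $\cP$. Then, for every upper set $U$,
\begin{equation}
\underline F(U)-\varepsilon(A)\le A(\bF)(U)\le\overline F(U)+\varepsilon(A).
\label{eq:bracket}
\end{equation}

\paragraph{Comparison of weights.}
For $\theta,\theta'\in\mathcal S_K$,
\begin{equation}
\theta\cdot u\le\theta'\cdot u+\delta\ \text{ for all }u\in[2/5,3/5]^K
\quad\Longrightarrow\quad\|\theta-\theta'\|_1\le10\delta.
\label{eq:weights}
\end{equation}
To see this, take $u_g=1/2+\operatorname{sign}(\theta_g-\theta'_g)/10$.

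\paragraph{Nearly additive set functions.}
Let $\nu$ be a real function on the subsets of a finite set. Suppose $\nu(\varnothing)=0$ and $|\nu(S\cup S')-\nu(S)-\nu(S')|\le\delta$ for all disjoint $S,S'$. Then some additive set function is within $45\delta$ of $\nu$ on every subset \citep{kalton1983}. The statement is trivial for $\delta=0$, which is the only case needed for the exact results.

\subsection{A lemma on monotone arrays}

An \emph{array} is a list $x=(x_1,\dots,x_n)$ of columns $x_i\in[0,1]^K$. In the applications, $x_{ig}$ is the probability of exceeding a threshold in part $i$ of cohort $g$.

\begin{lemma}
\label{lem:array}
Let $n\ge5$ and $\eta\ge0$. Let $f_1,\dots,f_n$ be real functions of arrays such that
\begin{enumerate}[label=(\alph*)]
\item $f_i(x)\le f_i(x')+\eta$ whenever $x\le x'$ entrywise;
\item $|f_i(x)-c|\le\eta$ whenever $x_i=c\one$ with $c\in\{0,1\}$;
\item $|\sum_if_i(x)-s|\le\eta$ whenever $\sum_ix_i=s\one$.
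\end{enumerate}
Then there is $\theta\in\mathcal S_K$ such that $|f_i(x)-\theta\cdot x_i|\le Cn\eta$ for all $i$ whenever $\sum_lx_l\in[2,n-2]^K$. If $\eta=0$, then $f_i(x)=\theta\cdot x_i$ whenever $\sum_lx_l\in[1,n-1]^K$.
\end{lemma}

In the proof, $\approx$ denotes equality up to $Cn\eta$. Every chain of such relations has a length bounded independently of $n$ and $K$. By (a) and (b), $-2\eta\le f_i\le1+2\eta$.

\paragraph{Step 1: balanced blocks are aggregated separately.}
Call $B\subseteq\{1,\dots,n\}$ \emph{balanced} for $x$ if $\sum_{i\in B}x_i=c\one$ for some $c$. Let $x^0$ and $x^1$ agree with $x$ on $B$ and have all other columns equal to $0$ and $\one$, respectively. Condition (c) applies to both arrays. Subtracting the outside columns by (b) gives
\[
\sum_{i\in B}f_i(x^0)\approx c\approx\sum_{i\in B}f_i(x^1).
\]
The differences $f_i(x^1)-f_i(x^0)$, $i\in B$, are each at least $-\eta$, and their sum is at most $Cn\eta$. Hence each is at most $Cn\eta$. Any array $x'$ that agrees with $x$ on $B$ lies between $x^0$ and $x^1$. By (a),
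\begin{equation}
f_i(x')\approx f_i(x)\quad(i\in B),\qquad\sum_{i\in B}f_i(x)\approx c.
\label{eq:block}
\end{equation}

\paragraph{Step 2: one function governs all proper blocks.}
Let $\phi_i(z)$ be the value of $f_i$ when column $i$ is $z$ and every other column is $\one-z$. Suppose $i$ belongs to a balanced block $B$ that omits some index $l$. Replace column $l$ by $\one-x_i$ and apply \eqref{eq:block} to $B$. The pair $\{i,l\}$ is now balanced. Replace all columns outside this pair by $\one-x_i$ and apply \eqref{eq:block} again. This shows that
\begin{equation}
f_i(x)\approx\phi_i(x_i)\quad\text{whenever $i$ lies in a proper balanced block.}
\label{eq:local}
\end{equation}
Applied to balanced pairs, \eqref{eq:block} and \eqref{eq:local} give $\phi_i(z)+\phi_l(\one-z)\approx1$ for $i\ne l$. Choosing $l\notin\{1,i\}$ gives $\phi_i\approx\phi_1$. Write $\phi=\phi_1$, so that $\phi(z)+\phi(\one-z)\approx1$.

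\paragraph{Step 3: that function is nearly linear.}
Let $\bar z=(z+z')/2$. The four columns $z,z',\one-\bar z,\one-\bar z$ sum to $2\cdot\one$, and they form a proper block because $n\ge5$. Therefore
\begin{equation}
\phi(z)+\phi(z')\approx2\phi(\bar z).
\label{eq:jensen}
\end{equation}
For disjoint sets of cohorts $S,S'$, the indicator vectors $1_S,1_{S'}$ have the same midpoint as $1_{S\cup S'},0$. Thus $S\mapsto\phi(1_S)-\phi(0)$ is additive up to $Cn\eta$. By the Kalton--Roberts theorem, there is $\tilde\theta\in\R^K$ with $\phi(v)\approx\tilde\theta\cdot v$ at every vertex $v$ of the cube.

Let $M=\sup_z|\phi(z)-\tilde\theta\cdot z|$, which is finite. Every point of the cube is the midpoint of a vertex and a point of the cube. Hence \eqref{eq:jensen} gives $M\le M/2+Cn\eta$, so $M\le Cn\eta$. Since $\phi\ge-2\eta$ and $\phi(\one)\approx1$, the negative entries of $\tilde\theta$ have sum $\approx0$ and its positive entries have sum $\approx1$. So $\tilde\theta$ is within $Cn\eta$ in $\ell_1$ of some $\theta\in\mathcal S_K$, and $\phi(z)\approx\theta\cdot z$ on the cube.

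\paragraph{Step 4: general arrays.}
Fix $i$ and choose $l\ne i$. Suppose every entry of $\sum_kx_k$ is at least $2$. Then $\sum_{k\ne l}x_k\ge\one\ge x_i$, so the columns outside $\{i,l\}$ can be lowered until $\sum_{k\ne l}x_k=\one$. By (a), \eqref{eq:local}, and Step 3, the original array has $f_i(x)\ge\theta\cdot x_i-Cn\eta$.

Suppose instead that every entry of $\sum_kx_k$ is at most $n-2$. The same columns can be raised until $\sum_{k\ne l}x_k=(n-2)\one$, which gives $f_i(x)\le\theta\cdot x_i+Cn\eta$. The two bounds prove the first assertion.

Finally let $\eta=0$. If $\sum_kx_k=\one$, the upper bound holds for every $i$, and both sides sum to $1$ by (c). Equality therefore holds for every $i$. The lower bound similarly gives equality when $\sum_kx_k=(n-1)\one$. An array with totals in $[1,n-1]^K$ lies between arrays of these two kinds that have the same column $i$. Condition (a) completes the proof. $\square$

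\subsection{Proof of Proposition~\ref{prop:stable}: stability}

Write $\varepsilon=\varepsilon(A)$, and fix an outcome $j$ and a threshold $y$.

\paragraph{Step 1: frames.}
A \emph{frame} is a pair of random vectors $(V,W)$ with laws in $\cP$ such that $V_j\le y<W_j$ and, for every $k\ne j$, $V_k=W_k$ has a continuous distribution. For $t\in[0,1]$, put $N_t=(1-t)\Law(V)+t\Law(W)$.

Take two nonempty finite families of laws in $\cP$, the first carried by $\{Y_j\le y\}$ and the second by $\{Y_j>y\}$. Draw independently from all of them. Let $V_j$ and $W_j$ be the largest $j$th coordinates in the first and second family. For $k\ne j$, let $V_k=W_k$ be the largest $k$th coordinate among all draws plus an independent uniform variable on $[0,1]$. This construction preserves finite means, bounded support, and absolute continuity. It gives a frame in which $\Law(V)$ dominates the first family and $\Law(W)$ dominates the second. Taking minima and subtracting the noise gives a frame below the two families.

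In particular, any two frames lie below a third. Also, let $\bF$ be a profile with $u_g=F_g(Y_j>y)\in(0,1)$ for all $g$. Applying the construction to its $2K$ conditional laws gives a lower and an upper frame with
\begin{equation}
\underline N_{u_g}\preceq F_g\preceq\overline N_{u_g}\qquad\text{for all }g.
\label{eq:frames}
\end{equation}

\paragraph{Step 2: a frame satisfies the lemma.}
Fix a frame, a coordinate $k\ne j$, and $n\ge5$. Choose $-\infty=c_0<\dots<c_n=\infty$ so that $V_k$ falls in each interval $I_i=(c_{i-1},c_i]$ with probability $1/n$. For an array $x$, define $F_g^x$ as follows. Draw $(V,W)$. If $V_k\in I_i$, report $W$ with probability $x_{ig}$ and $V$ otherwise. As a measure, $F_g^x$ is at most $\Law(V)+\Law(W)$, so it belongs to $\cP$. It increases with $x$ in dominance order. Put
\[
H^x=A(\bF^x),\qquad f_i(x)=nH^x(Y_k\in I_i,\ Y_j>y).
\]
Every $F_g^x$ lies between $\Law(V)$ and $\Law(W)$. By \eqref{eq:bracket}, $H^x(Y_k>c_i)$ is within $\varepsilon$ of $(n-i)/n$. For the upper set
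\[
U_i=\{Y_k>c_i\}\cup\{Y_k>c_{i-1},\ Y_j>y\},
\]
we therefore have
\begin{equation}
|f_i(x)-nH^x(U_i)+n-i|\le n\varepsilon.
\label{eq:upper}
\end{equation}

We check the hypotheses of Lemma~\ref{lem:array} with $\eta=3n\varepsilon$. Condition (a) follows from \eqref{eq:upper} and the definition of $\varepsilon$.

For (b), let $x_i=c\one$. Setting all other columns to $0$, or all to $\one$, makes the cohorts identical. The two resulting laws bracket every $F_g^x$, and both give $U_i$ probability $(n-i+c)/n$. Now apply \eqref{eq:bracket} and \eqref{eq:upper}.

For (c), let $\sum_ix_i=s\one$. If $s\in\{0,n\}$, use (U). Otherwise \eqref{eq:frames} brackets every cohort between $\underline N_{s/n}$ and $\overline N_{s/n}$. Then \eqref{eq:bracket} shows that $\sum_if_i(x)=nH^x(Y_j>y)$ is within $n\varepsilon$ of $s$.

The lemma supplies $\theta^{[n]}\in\mathcal S_K$, depending on the frame and on $k$, such that
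\begin{equation}
|f_i(x)-\theta^{[n]}\cdot x_i|\le Cn^2\varepsilon\qquad\text{if }\textstyle\sum_lx_l\in[2,n-2]^K.
\label{eq:bins}
\end{equation}

\paragraph{Step 3: the weights do not depend on the construction.}
Taking all columns equal to $u$ and averaging \eqref{eq:bins} over $i$ gives
\begin{equation}
|A(N_{u_1},\dots,N_{u_K})(Y_j>y)-\theta^{[n]}\cdot u|\le Cn^2\varepsilon,\qquad u\in[2/n,1-2/n]^K.
\label{eq:constant}
\end{equation}
The probability on the left does not involve $n$ or $k$. By \eqref{eq:weights}, $\|\theta^{[n]}-\theta^{[5]}\|_1\le Cn^2\varepsilon$, even if different coordinates $k$ are used.

If one frame lies below another, \eqref{eq:constant} and \eqref{eq:weights} show that their vectors $\theta^{[5]}$ are within $C\varepsilon$ in $\ell_1$. The same then holds for any two frames, since both lie below a third. Let $\theta(j,y)$ be the vector $\theta^{[5]}$ of one fixed frame. For any profile, \eqref{eq:frames} and \eqref{eq:constant} now yield
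\begin{equation}
|A(\bF)(Y_j>y)-\theta(j,y)\cdot u|\le Cn^2\varepsilon
\quad\text{if }u=\{F_g(Y_j>y)\}_g\in[2/n,1-2/n]^K.
\label{eq:marginal}
\end{equation}

Let $y<y'$. Every $u\in[2/5,3/5]^K$ arises from a profile with no mass in $\{y<Y_j\le y'\}$. Since $A(\bF)(Y_j>y')\le A(\bF)(Y_j>y)$, equations \eqref{eq:marginal} and \eqref{eq:weights} give $\|\theta(j,y)-\theta(j,y')\|_1\le C\varepsilon$.

\paragraph{Step 4: the weights do not depend on the outcome.}
Take $y=0$ and the \emph{uniform frame}. In this frame the coordinates of $V$ are independent, $V_j$ is uniform on $[-1,0]$, the others are uniform on $[-1,1]$, and $W_j=V_j+1$. Take $n=6$, with $x_i=\one-u$ for $i\le3$ and $x_i=u$ for $i\ge4$. The totals equal $3$, so \eqref{eq:bins} and Step 3 give
\[
|H^x(Y_j>0,\ Y_k>0)-\tfrac12\theta(j,0)\cdot u|\le C\varepsilon.
\]
The laws $F_g^x$ are unchanged if $j$ and $k$ exchange roles. The same bound therefore holds with $\theta(k,0)$, and \eqref{eq:weights} gives $\|\theta(j,0)-\theta(k,0)\|_1\le C\varepsilon$.

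Set $\theta=\theta(1,0)$. Both \eqref{eq:bins} and \eqref{eq:marginal} hold with this one vector. Taking $n=\max\{5,\lceil2/m\rceil\}\le3/m$ in \eqref{eq:marginal} proves the proposition. $\square$

\subsection{Proof of Proposition~\ref{prop:main}: characterization of mixing}

Now $\varepsilon=0$. Proposition~\ref{prop:stable} proves part (i) for $|J|=1$, and that case determines $\theta$ uniquely. Equation \eqref{eq:bins} holds exactly, with the same $\theta$.

\paragraph{Part (i), Step 1: reduction to tables.}
The \emph{table} of $F$ at $a\in\R^J$ is the law of $(1\{Y_j>a_j\})_{j\in J}$ on $\{0,1\}^J$. Call a list $T=(T_1,\dots,T_K)$ of tables \emph{overlapping} if every indicator has mean in $(0,1)$ under every $T_g$. We claim that, on overlapping lists, the table of $A(\bF)$ is a function $\rho_J(T)$ of the cohort tables alone. We also claim that $\rho_J$ is free of $a$, preserves dominance, and is continuous.

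Suppose $\bF$ and $\bF'$ have the same overlapping tables. In each cell of positive probability, take the coordinatewise maximum of independent draws from the conditional laws of $F_g$ and $F'_g$. Cells are closed under maxima, so this gives a law $F''_g\in\cP$ that dominates both and has the same table. In a monotone coupling of $A(\bF)$ and $A(\bF'')$, the indicators are ordered. They have equal means by the case $|J|=1$, so they agree almost surely. The same holds for $A(\bF')$ and $A(\bF'')$. Thus $\rho_J$ is well defined at $a$.

Given two threshold vectors $a,a'$, realize $T$ by laws with no mass between $a_j$ and $a'_j$ in any coordinate $j\in J$. By the case $|J|=1$, the summary has no mass there either. Hence $\rho_J$ is free of $a$.

Next realize $T_g$ as the law of $2B+\xi$ with all thresholds equal to $3/2$. Here $B\sim T_g$ is extended by zeros outside $J$, and $\xi$ is independent and uniform on $[0,1]^p$. Ordered tables give ordered laws, so $\rho_J$ preserves dominance.

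Finally, let $T_g$ and $T'_g$ be within $\delta$ in total variation for all $g$. Moving the mass they do not share to the all-ones cell gives a common upper bound $T''_g$ within $\delta$ of both. For small $\delta$, the list $T''$ is overlapping. In a monotone coupling of $\rho_J(T)$ and $\rho_J(T'')$, each indicator differs with probability at most $\delta$, and likewise for $T'$. So $\rho_J(T)$ and $\rho_J(T')$ are within $2|J|\delta$ in total variation.

\paragraph{Part (i), Step 2: two-way tables with a common margin.}
Let $J=\{k,j\}$, with the indicator of $Y_k$ listed first. Let $\alpha_g$ and $\beta_g$ be the means of the first and second indicators, and put $r_g=T_g(1,1)$. Define
\[
\Delta(T)=\rho_J(T)(1,1)-\theta\cdot r.
\]
Suppose all $\alpha_g$ equal one rational number $\alpha$. Use the uniform frame with $n\alpha$ an integer. Set $x_{ig}=r_g/\alpha$ in the last $n\alpha$ columns and $x_{ig}=(\beta_g-r_g)/(1-\alpha)$ in the others. At the thresholds $(c_{n-n\alpha},0)$, the profile $\bF^x$ has tables $T$. Its totals $n\beta_g$ lie in $[2,n-2]$ for large $n$. Summing \eqref{eq:bins} over the last $n\alpha$ columns gives $\Delta(T)=0$. By continuity, and by exchanging the two coordinates,
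\begin{equation}
\Delta(T)=0\quad\text{if the $\alpha_g$ are all equal, or if the $\beta_g$ are all equal.}
\label{eq:common}
\end{equation}

\paragraph{Part (i), Step 3: all two-way tables.}
A \emph{rightward transfer} $h$ moves, in each cohort $g$, mass $h_g^b\ge0$ from cell $(0,b)$ to cell $(1,b)$ for $b=0,1$. An \emph{upward transfer} $v$ moves mass $v_g^b\ge0$ from $(b,0)$ to $(b,1)$. Suppose $T$, $T+h$, $T+v$, and $T+h+v$ all have positive entries.

Cut each of the two axes at two thresholds. Give cohort $g$ the following masses on the resulting $3\times3$ partition, with the top row shown first:
\[
\begin{array}{ccc}
T_g(0,1)-h_g^1 & h_g^1 & T_g(1,1)\\[2pt]
v_g^0 & 0 & v_g^1\\[2pt]
T_g(0,0)-h_g^0-v_g^0 & h_g^0 & T_g(1,0)-v_g^1
\end{array}
\]
These masses are nonnegative. Spreading each over a cube in its cell gives a law in $\cP$. At the four pairs of thresholds, the tables are $T$, $T+h$, $T+v$, and $T+h+v$. The $\theta$-mixture gives the central cell mass zero, and the summary gives it nonnegative mass. By inclusion--exclusion,
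\begin{equation}
\Delta(T+h+v)-\Delta(T+h)\ge\Delta(T+v)-\Delta(T).
\label{eq:super}
\end{equation}

Now let every entry of $T$ be at least $\gamma>0$. In each cohort, move a common fraction of the two left cells rightward until $\alpha_g=\max_l\alpha_l$. Call the result $T+h^+$. Similarly, move a common fraction of the two right cells leftward until $\alpha_g=\min_l\alpha_l$, obtaining $T-h^-$. Both lists have all entries at least $2\gamma^2$.

Let $v$ be an upward transfer of total mass at most $\gamma^2$ in each cohort. It leaves the $\alpha_g$ unchanged and keeps all these lists positive. Apply \eqref{eq:super} at $T$ with $h^+$, and at $T-h^-$ with $h^-$. By \eqref{eq:common},
\[
0\ge\Delta(T+v)-\Delta(T)\ge0.
\]

Given any $T$ with positive entries, move a common fraction of the two lower cells in each cohort upward until $\beta_g=\max_l\beta_l$. Along the segment joining $T$ to this list, all entries stay bounded away from zero. The segment can therefore be cut into finitely many upward transfers that leave $\Delta$ unchanged. At its endpoint $\Delta=0$ by \eqref{eq:common}. Hence $\Delta(T)=0$, and continuity extends this to every overlapping $T$. Both margins are also mixtures, so $\rho_J(T)=\sum_g\theta_gT_g$ when $|J|=2$.

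\paragraph{Part (i), Step 4: larger tables.}
Let $|J|\ge3$, and let $T$ have positive entries. Write $r_g$ for the mass of the all-ones cell.

Move all other mass to the all-zeros cell. This gives an overlapping list $\underline T$ below $T$. By Step 3, any two indicators agree almost surely under $\rho_J(\underline T)$. Its all-ones mass is therefore $\theta\cdot r$.

Alternatively, move the mass of each other cell to a cell weakly above it that has exactly one zero. This gives an overlapping list $\overline T$ above $T$. By Step 3, no two indicators vanish together under $\rho_J(\overline T)$. Its all-ones mass is thus one minus the sum of the marginal probabilities of a zero, which again equals $\theta\cdot r$.

Since $\rho_J$ preserves dominance, the all-ones mass of $\rho_J(T)$ is $\theta\cdot r$. Continuity removes the positivity assumption. Applying this to every nonempty subset of $J$ and using inclusion--exclusion proves part (i).

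\paragraph{Part (ii): continuous rules.}
Let $G$ be uniform on $[-R,R]^p$, and put $F_g^t=(1-t)F_g+tG$ for $t\in(0,1)$. By part (i), $A(\bF^t)$ and $\sum_g\theta_gF_g^t$ have the same CDF on $(-R,R)^p$. Let $t\downarrow0$. Since $A(\bF^t)$ converges weakly to $A(\bF)$, the CDF of $A(\bF)$ equals the mixture CDF at each of its continuity points in that cube. As $R$ is arbitrary, the two laws coincide.

\paragraph{Part (iii): mean-preserving rules.}
We obtain the convergence used in part (ii) from monotonicity and conservation of means, following the idea of \citet{crandall1980}. Choose $M_g\in\cP$ dominating $F_g$ and $G$, and put $\widetilde F_g^t=(1-t)F_g+tM_g$. Then $A(\widetilde\bF^t)$ dominates both $A(\bF)$ and $A(\bF^t)$, and the three mean vectors differ by $O(t)$. Under a monotone coupling, expected $\ell_1$ distance equals the sum of the differences in means. Hence $A(\bF^t)\to A(\bF)$ weakly, and $A$ is the $\theta$-mixture everywhere. Comparing means gives $\theta=\omega$. $\square$

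\subsection{Proof of Corollary~\ref{cor:qtt}: the order of aggregation}

If two CDFs agree near the $\tau$-quantile of one of them, they have the same $\tau$-quantile. The first assertion therefore follows from Proposition~\ref{prop:main}(i).

For the second, let outcome $j$ be uniform on $[-\tau,1-\tau]$ in every untreated cohort. In treated cohort $g$, let it be uniform with density $b_g>0$ and $\tau$-quantile $q_g$. Take the other outcomes independent and uniform. For $q$ near zero, the overlap condition holds, and the treated CDFs equal $\tau+b_g(y-q_g)$ near zero. Thus
\[
\QTT_{A,j}(\tau)=\frac{\sum_g\theta_gb_gq_g}{\sum_g\theta_gb_g},\qquad
\QTT_{\mathrm{avg}}(\tau)=\sum_g\omega_gq_g.
\]
The first expression is the density tilt of \citet{hounyo2026}, which is exact for uniform laws. Equality for all small $q$ requires $\theta_gb_g/\sum_l\theta_lb_l=\omega_g$ for every $g$. This cannot hold for all $b$, because $K\ge2$ and every $\omega_g$ is positive. $\square$

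\subsection{Proof of Proposition~\ref{prop:subgroups}: subgroups}

Fix $y$ and laws $\Lambda$ on $(-\infty,y]$ and $\Upsilon$ on $(y,\infty)$. For an array $x$, take $F_{gi}=(1-x_{ig})\Lambda+x_{ig}\Upsilon$ and $f_i(x)=1-H_i(y)$. Property (ii) gives condition (a) of Lemma~\ref{lem:array} with $\eta=0$. Properties (i) and (ii) give (b), by setting the other columns to $0$ or $\one$. Property (iii) gives (c). So $f_i(x)=\theta\cdot x_i$ when the totals lie in $[1,n-1]^K$.

Any two pairs $(\Lambda,\Upsilon)$ lie below a third, so \eqref{eq:weights} shows that $\theta$ does not depend on the pair. Now take arbitrary inputs in the stated range and put $x_{ig}=1-F_{gi}(y)$. Choose common lower and upper bounds for their conditional laws on each side of $y$. The inputs then lie between two families of the special form with the same array $x$. Property (ii) gives the formula at $y$. Inputs with no mass between two thresholds, together with \eqref{eq:weights}, show that $\theta$ does not depend on $y$.

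For sharpness, write $S_{gi}=1-F_{gi}$ and define
\[
1-H_i(y)=\sum_g\omega_g\min\Big\{S_{gi}(y),\ \min_l\sum_kS_{lk}(y)\Big\}.
\]
This is a survival function, and it is increasing in all the input survival functions. When the cohorts share a marginal, the outer minimum equals $S_{gi}(y)$. Hence (i)--(iii) hold, and the associated weights are $\omega$. The rule differs from mixing when one cohort has $\bar F_l(y)>1-1/n$ and another has $S_{gi}(y)=1$. Reflecting the outcome axis gives the example for the lower endpoint. $\square$

\subsection{Proof of Proposition~\ref{prop:binary}: a binary second outcome}

We use the fact that two ordered laws on $\R$ with the same finite mean are equal. Raising $Z$ to $1$ in every cohort raises the summary and leaves its mean of $Y$ unchanged. So the $Y$-marginal of the summary is a function $B(\bG)$ of the cohort $Y$-marginals $\bG=(G_1,\dots,G_K)$. The map $B$ satisfies (U) and (D).

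Consider the cohorts $\frac12G_g\otimes\delta_0+\frac12G'_g\otimes\delta_1$, where $\delta_z$ is the point mass at $z$. By bracketing, the summary has the form $\frac12H\otimes\delta_0+\frac12H'\otimes\delta_1$. Between laws of this form, dominance is equivalent to dominance of both conditional laws, because a monotone coupling must keep $Z$ fixed.

Suppose all $G'_g$ equal one law $N$. Bracketing gives $H'=N$, so the mean of $H$ is the $\omega$-average of the means of the $G_g$, whatever $N$ is. Any two choices of $\bG'$ lie between two such constant choices. At those bounds, the laws $H$ are ordered and have equal means, so they coincide. Hence $H$ depends only on $\bG$. In the same way, $H'$ depends only on $\bG'$. Therefore
\[
B\big(\tfrac12\bG+\tfrac12\bG'\big)=\tfrac12H(\bG)+\tfrac12H'(\bG').
\]
Exchange $\bG$ and $\bG'$, average the two identities, and use the case $\bG=\bG'$. This gives
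\[
B\big(\tfrac12\bG+\tfrac12\bG'\big)=\tfrac12B(\bG)+\tfrac12B(\bG').
\]

Fix $y$. The function $\bG\mapsto B(\bG)(Y>y)$ is bounded and preserves midpoints, so it is affine. An affine function on a product of convex sets is a sum $\sum_g\psi_g(G_g)$ of affine functions of the factors. By (D), each $\psi_g$ is increasing. By (U), $\sum_g\psi_g(G)=G(Y>y)$ for every law $G$.

If $G\preceq G'$ have the same mass above $y$, it follows that $\psi_g(G)=\psi_g(G')$ for every $g$. Any two laws with the same mass above $y$ have a common upper bound with that mass. Thus $\psi_g(G)$ is an increasing affine function of $G(Y>y)$ alone. Consequently
\[
B(\bG)(Y>y)=\sum_g\theta_g(y)\,G_g(Y>y)\qquad\text{for some }\theta(y)\in\mathcal S_K.
\]
As before, \eqref{eq:weights} shows that $\theta(y)$ is constant in $y$. Comparing means gives $\theta=\omega$. $\square$

\end{document}
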